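# An Exponential Representation Clock: Worst-Case Grokking Times for Two-Layer Linear Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-clock account of grokking, a network fits its training set quickly and then needs polynomial time to reduce the spectral penalty induced by weight decay. We determine the worst-case length of the second stage for two-layer linear networks with cross-entropy loss, where the induced problem is convex. It is exponential. We construct $O(N)$ training inputs of fixed dimension, with weight decay $N^{-32}$, on which gradient flow from Gaussian initialization fits the data in polynomial time but stays at constant relative distance from every minimizer until time $2^{N/13}$. This holds at every width above an absolute constant, and also for gradient descent with small steps. Conversely, in any fixed dimension, the flow from a full-rank initialization reaches accuracy $1/Q$ on every instance of size $Q$ by time $\exp(Q^{O(1)})$. The worst-case clock is therefore $\exp(Q^{\Theta(1)})$, although it is polynomial for diagonal data. A variant with independent samples has population error near one half for an exponentially long time after interpolation, and zero in the limit. No result assumes anything about the trajectory.

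**Significance Statement:** Weight decay is often expected to reveal a simple solution after a predictable amount of extra training. We show that this can fail even when the loss has no bad local minimum. Weight decay erases unused directions, and the data can ask for those directions back one after another. Each return takes longer than the earlier ones, so the total wait grows exponentially.

## 1 Introduction

How long must a network keep training after it has fitted its data? Tan, Gai and Zhang [1] express this question through two stopping times. The *classifier clock* stops when the cross-entropy is small. The *representation clock* stops when a structural gap, such as the excess regularized energy, is small. For linear networks they obtain a polynomial representation clock by assuming that the trajectory has entered a neighborhood with a prescribed Kurdyka–Łojasiewicz (KL) geometry. They ask for a derivation from primitive assumptions.

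Depth two is the most favorable case for such a derivation. Weight decay then induces the nuclear norm, the end-to-end problem is convex, and a wide factorization has no spurious local minimum. One would expect a clock polynomial in the size of the data, the inverse weight decay and the inverse precision.

We prove that no such bound exists, even for a network of fixed size, and we prove the bound that replaces it.

The mechanism starts from a simple fact. An unused singular direction shrinks exponentially, so a direction that has been idle for time $t$ needs time proportional to $t$ to return. For diagonal data, convexity prevents these delays from compounding. Once singular vectors can rotate, they do compound. Our training set runs a relay among sixteen $2\times2$ blocks. Progress waits for one small singular value, and when it recovers, the wait passes to another that has been decaying in the meantime.

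### 1.1 Main Findings and Scope

| Statement | Setting | Conclusion |
|---|---|---|
| Corollary 3.2 | Diagonal data | Polynomial representation clock |
| Theorem 4.2, Proposition 4.3 | Explicit $33\times33$ inputs, any width $m\ge66$ | Polynomial fitting, exponential representation clock |
| Theorem 4.4 | Every instance of size $Q$, fixed dimension | Representation clock at most $\exp(Q^{O(1)})$ |
| Theorem 5.1 | Independent samples | Exponentially delayed generalization |

These results are consistent with the conditional theorem of [1]. They show that its entry time and hidden constants cannot all be polynomial. The delay occurs far from the limit point, so a local KL exponent does not control it.

### 1.2 Related Work

*Grokking on the weight-decay time scale.* Delayed generalization was reported by Power et al. [2]. Liu et al. [3] predicted a delay inversely proportional to the weight decay $\lambda$. Lyu et al. [4] and Boursier et al. [5] proved two-stage results on that scale, and Kim [6, 7] computed the associated relaxation rates. The limit theorems in this line keep the training set fixed. Our delay is exponential in a power of $1/\lambda$ on data of size polynomial in $1/\lambda$.

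*Benign landscapes and global convergence.* Wide factorizations of convex semidefinite problems go back to Burer and Monteiro [8]. Gradient descent avoids strict saddles almost surely [9], and perturbed versions escape them in polynomial time [10]. Zhang and Peyré [11] prove explicit global rates for two-layer linear networks using conserved spectral margins, which weight decay erodes. We know of no earlier quantitative global bound for the unperturbed flow with cross-entropy, weight decay and general data.

*Slow gradient methods.* The closest lower bound is that of Du et al. [12]. They build a nonconvex function on which gradient descent visits a chain of saddles with geometrically growing waits. Such waits are classical near heteroclinic cycles [13]. Shamir [14] proves a bound exponential in the depth of a scalar linear network. In our theorem the depth is two, the dimension is fixed, the end-to-end objective is convex, and the loss is the ordinary logistic loss.

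*Mirror flows and tame geometry.* Lemma 3.1 is a block version of the standard mirror-descent argument for diagonal networks [15, 16]. The upper bound uses the talweg estimate for the length of gradient curves [17, 18] and the effective o-minimality of Binyamini and Vorobjov [19].

### 1.3 Assumptions, Limitations, and Roadmap

The lower bounds use a binary classifier with a shared linear embedding of several tokens. We do not prove them for the single-vector classifier of [1], although the upper bound covers both models. The hard data are exactly block diagonal, and training is noiseless and in exact arithmetic. Numerical exponents have not been optimized.

Section 2 fixes the model. Section 3 treats fitting. Section 4 gives both bounds on the representation clock, and Section 5 turns to generalization. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 The Model and Its Two Clocks

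Let $W_1\in\mathbb R^{m\times d_1}$ and $W_2\in\mathbb R^{d_2\times m}$. Put $A=W_2W_1$, $Z=[W_1,\ W_2^\top]$ and $d=d_1+d_2$. We always assume $m\ge d$. The logit gaps are linear in $A$, and the loss is

$$
\mathcal L(A)=\frac1n\sum_{a=1}^n\log\Big(1+\sum_{i=1}^{K-1}e^{-\langle M_{a,i},A\rangle}\Big).
$$

The $K$-class model of [1] has gap matrices $(e_y-e_c)x^\top$ for $c\ne y$. In the *shared-embedding model*, an input $\Xi\in\mathbb R^{d_2\times d_1}$ lists $d_2$ token vectors as rows. Each token is embedded by $W_1$, and a linear head reads the concatenated embeddings. The logit is $\langle\Xi,A\rangle$. For a label $y=\pm1$ we have $K=2$, $M=y\Xi$, and gap $\Gamma=\langle M,A\rangle$.

Training is the gradient flow $\dot Z=-\nabla\mathcal E(Z)$ of

$$
\mathcal E(Z)=\mathcal L(A)+\frac\lambda2\|Z\|_F^2 .
$$

The convex end-to-end energy is $F(A)=\mathcal L(A)+\lambda\|A\|_*$. The variational formula for the nuclear norm gives $\mathcal E(Z)\ge F(A)$ and $\min\mathcal E=\min F=:\mathcal E_\star$. The two clocks are

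$$
T_{\rm cls}(\varepsilon)=\inf\{t:\mathcal L(A_t)\le\varepsilon\},\qquad
T_{\rm rep}(\eta)=\inf\{t:\mathcal E(Z_t)\le\mathcal E_\star+\eta\}.
$$

*Gaussian initialization* means that $Z_0$ has independent $\mathcal N(0,1/m)$ entries.

**Definition 2.1 (Size).** An instance has *size at most* $Q\ge2$ if:

- $n,K\le Q$ and $1/Q\le\lambda\le Q$;
- the entries of all $M_{a,i}$ are rational, are bounded by $Q$ in absolute value, and have a common denominator at most $Q$;
- all $d$ singular values of $Z_0$ lie in $[1/Q,Q]$.

### 2.2 Symmetric Block Data and Disk Coordinates

Suppose that $K=2$ and that all $M_a$ are symmetric and block diagonal for a common partition. Then so is

$$
g=-\nabla\mathcal L(A)=\frac1n\sum_a\frac{M_a}{1+e^{\Gamma_a}} .
$$

The matrices $P_\pm=(W_1\pm W_2^\top)/2$ satisfy $\dot P_\pm=P_\pm(\pm g-\lambda I)$. Put $X=P_+^\top P_+$ and $Y=P_-^\top P_-$. Then $X-Y=(A+A^\top)/2$, $\operatorname{tr}(X+Y)=\|Z\|_F^2/2$, and

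$$
\dot X=gX+Xg-2\lambda X,\qquad \dot Y=-gY-Yg-2\lambda Y. \tag{2.1}
$$

Each diagonal block obeys the same equations.

For $f\in\mathbb R^2$ let $\Sigma(f)=\begin{pmatrix}f_1&f_2\\ f_2&-f_1\end{pmatrix}$. A positive definite $2\times2$ block can be written as

$$
X_b=\frac{x_b}{2}\big(I+\Sigma(r_b)\big),\qquad x_b>0,\quad |r_b|<1.
$$

The unit circle corresponds to rank one. Suppose $g_b=\alpha(\gamma_bI+\Sigma(f_b))$ with $\alpha>0$, and set $d\tau=2\alpha\,dt$. Since $\Sigma(f)\Sigma(r)+\Sigma(r)\Sigma(f)=2(f\cdot r)I$, equation (2.1) gives

$$
\frac{dr_b}{d\tau}=f_b-(f_b\cdot r_b)r_b,\qquad
\frac{d}{dt}\log x_b=2\alpha(\gamma_b+f_b\cdot r_b)-2\lambda. \tag{2.2}
$$

## 3 Fast Classifier Clock: Comparison with Block-Scalar Maps

The flow quickly does as well as any matrix that is scalar on each block.

**Lemma 3.1 (Block-scalar comparison).** In the setting of Section 2.2, suppose all diagonal blocks of $X_0$ and $Y_0$ have eigenvalues at least $\chi>0$. If $A^\circ=\bigoplus_b a_bI_b$, then

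$$
\mathcal E(Z_t)\le F(A^\circ)+\frac{\frac12\|Z_0\|_F^2+\|A^\circ\|_*\log(\|A^\circ\|_{\rm op}/\chi)}{2t},
$$

with the convention $0\log0=0$.

*Proof.* See Appendix A.

**Corollary 3.2 (Polynomial clock for diagonal data).** For binary instances of size at most $Q$ with diagonal $M_a$, the time $T_{\rm rep}(1/Q)$ is polynomial in $Q$ and $d$.

*Proof.* Deleting off-diagonal entries does not increase the nuclear norm, so $F$ has a diagonal minimizer. Its nuclear norm is at most $(\log2)/\lambda$. Apply Lemma 3.1 to it with $\chi=1/(2Q^2)$. ∎

*Interpretation.* The training set below is separated by a multiple of the identity, so it is fitted in polynomial time. Its minimizers are far from scalar on the $2\times2$ blocks, and the lemma does not help in reaching them.

## 4 Slow Representation Clock: An Exponential Law Under Weight Decay

### 4.1 A Relay on Sixteen Disks

Let $r=(r_b)$ consist of sixteen points of the unit disk, indexed modulo $16$. Write

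$$
u(\theta)=(\cos\theta,\sin\theta),\qquad o=u(0),\qquad \delta(r_b,v)=1-v\cdot r_b,
$$

$$
\varphi_k=\tfrac12+\tfrac1k,\qquad u_k=u(\varphi_k),\qquad u_k^\perp=u(\varphi_k+\tfrac\pi2).
$$

Fix a large absolute constant $k_0$. For $k_0\le k\le N$, define two affine *scores*:

$$
\begin{aligned}
\psi_k^\pm(r)={}&-k^{-4}+\delta(r_k,u_k)\pm k^{-6}u_k^\perp\cdot r_k-k^{-6}\delta(r_{k+1},u_{k+1})\\
&-k^{-6}\sum_{i\in\{-2,-1,2\}}\delta(r_{k+i},o)-\frac14\sum_{i=3}^{13}\delta(r_{k+i},o).
\end{aligned}\tag{4.1}
$$

Let $\psi$ be the minimum of all scores, and put $\omega=N^{-15}$. A score is *live* at $r$ if its value is at most $\psi(r)+\omega$.

An absolutely continuous path in the open disks is *admissible* if

$$
r_b'=f_b-(f_b\cdot r_b)r_b,
$$

where at almost every time $f$ is within $\omega$, in each block, of a convex combination of gradients of live scores. The *starting configuration* $v$ has $v_{k_0}=u_{k_0}$ and $v_b=o$ in the other fifteen blocks.

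**Proposition 4.1 (Exponentially long relay).** For every sufficiently large $k_0$ there is $\varepsilon_0>0$ with the following property for all large $N$. If an admissible path starts within $\varepsilon_0$ of $v$, then for $0\le s\le2^{N/13}$:

- $\psi(r(s))\le0$;
- every $r_b(s)$ is within $10^{-3}$ of the arc $\{u(\theta):0\le\theta\le1/2\}$.

**Proof idea.** In stage $k$, block $k$ is held at angle $\varphi_k$ and pushed inward. It starts extremely close to the circle, so it takes a long time to respond. Meanwhile block $k+1$ slides into position, block $k-1$ returns to $o$, and eleven other blocks are pressed toward the circle at a quarter of the inward rate. Each block is pressed for ten full stages before its turn, so the stage lengths grow geometrically. The target angles decrease slightly, which keeps the scores of earlier laps from becoming live again. See Appendix B. ∎

### 4.2 A Training Set That Runs the Relay

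Divide the diagonal of a $33\times33$ matrix $A$ into sixteen $2\times2$ blocks $A_b$ and a last entry $\rho(A)$. Define

$$
x_b(A)=\operatorname{tr}A_b,\qquad \bar x=\tfrac1{16}\sum_bx_b,\qquad f\cdot\xi_b(A)=\langle\Sigma(f),A_b\rangle\quad(f\in\mathbb R^2).
$$

Each score has a linear version $\tilde\psi_k^\pm=\psi_k^\pm(0)\,\bar x+\sum_b\nabla_b\psi_k^\pm\cdot\xi_b$. Let $C_{k,\pm,b}$ and $C_{\rm st}$ be the symmetric block-diagonal matrices with

$$
\langle C_{k,\pm,b},A\rangle=32\bar x+x_b+\frac1N\tilde\psi_k^\pm,\qquad
\langle C_{\rm st},A\rangle=64\bar x+\sum_bv_b\cdot\xi_b. \tag{4.2}
$$

Round their entries to the nearest multiple of $N^{-20}$. There are three kinds of samples, each specified by its gap.

| Sample | Gap | Purpose |
|---|---|---|
| Relay sample $(k,\pm,b)$ | $\langle C_{k,\pm,b},A\rangle-\rho$ | Supplies a score and equalizes traces |
| Start sample | $\langle C_{\rm st},A\rangle-\rho$ | Brings the blocks to $v$ |
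| Threshold sample | $N^{-20}\rho$ | Makes $\rho$ large |

Take every relay sample once, as many copies of the start sample, and one threshold sample. Thus $n\le64N+1$. Finally, divide all gap matrices by $N^2$. Labels may be assigned freely by setting $\Xi=yM$.

### 4.3 The Exponential Lower Bound

**Theorem 4.2 (Exponential representation clock).** Train on this set with $\lambda=N^{-32}$, any width $m\ge66$, and Gaussian initialization. With probability tending to one as $N\to\infty$, uniformly in $m$, the following hold.

(a) For all $t\ge N^{27}$, every training input is classified correctly and $\mathcal L(A_t)\le N^{-3}$.

(b) For all $N^{27}\le t\le2^{N/13}$, every minimizer $A_\star$ of $F$, and every $c>0$,

$$
F(A_t)>\mathcal E_\star+N^{-12},\qquad \|cA_t-A_\star\|_*\ge10^{-3}\|A_\star\|_* .
$$

In particular, $T_{\rm cls}(N^{-3})\le N^{27}$ and $T_{\rm rep}(N^{-12})\ge2^{N/13}$.

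**Proof idea.** While the weights are small, the start samples align the blocks with $v$. Lemma 3.1 gives (a). The threshold sample then keeps the traces so large that the gradient concentrates on relay samples with nearly minimal gap. Their disk coordinates follow an admissible path. The minimizers lie elsewhere, near a configuration with $\psi>0.18$. See Appendix C. ∎

**Proposition 4.3 (Gradient descent).** Parts (a) and (b) also hold for gradient descent with any fixed step size at most $N^{-38}$, where $t$ is the step size times the number of steps.

*Proof.* See Appendix C.5.

### 4.4 The Exponential Upper Bound

**Theorem 4.4 (Global convergence time).** For every $d$ there is $C_d$ such that every instance of size at most $Q$ satisfies

$$
T_{\rm rep}(1/Q)\le\exp(Q^{C_d}).
$$

Moreover, $Z_t$ converges to a global minimizer of $\mathcal E$.

**Proof idea.** At time $t$, no singular value of $Z_t$ is smaller than $Q^{-1}e^{-Q^{O(1)}t}$. A suboptimal point with small gradient has an expanding direction, so the flow moves a distance $Q^{-O(1)}$ before time $Q^{O(1)}t$. The whole trajectory has length $Q^{O(1)}$, which limits how often this can happen. See Appendix D. ∎

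*Interpretation.* There are at most polynomially many waits, and each multiplies the elapsed time by at most a polynomial factor. The relay shows that this compounding really occurs.

## 5 From the Relay to Delayed Generalization

In fixed dimension, zero error on many independent samples already implies small population error. An example of delayed generalization therefore needs additional coordinates that permit memorization.

**Theorem 5.1 (Exponentially delayed generalization).** Let $D=33+N^3$. There is a distribution on $\mathbb R^{D\times D}\times\{\pm1\}$, with balanced labels and inputs of operator norm at most one, for which the following holds. Train on $N^2$ independent samples with $\lambda=N^{-32}$, any width $m\ge2D$, and Gaussian initialization. With probability tending to one:

(a) the training error is zero for all $t\ge N^{27}$;

(b) the population error is at least $\frac12-\frac1N$ for all $N^{33}\le t\le2^{N/13}$;

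(c) the population error is zero for all sufficiently large $t$.

**Proof idea.** Half of the examples carry a private coordinate and a weak common signal. Those seen in training are memorized through their private coordinates. The others are classified by the common signal, which has the wrong sign during the relay and the right sign at every minimizer. See Appendix C.4. ∎

**Corollary 5.2 (Worst-case law of the representation clock).** Let $T(Q)$ be the supremum of $T_{\rm rep}(1/Q)$ over instances of size at most $Q$ with $d_1=d_2=33$. There is an absolute constant $C$ such that, for all large $Q$,

$$
\exp(Q^{1/33})\le T(Q)\le\exp(Q^{C}).
$$

*Proof.* The upper bound is Theorem 4.4. For the lower bound, apply Theorem 4.2 with $N=\lfloor Q^{1/32}\rfloor$. The data have denominator $N^{22}$, and the instance has size at most $Q$ with probability tending to one. ∎

## 6 Conclusion and Discussion

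For two-layer linear networks, the worst-case representation clock is polynomial when the data are diagonal and exponential once $2\times2$ blocks are allowed. Neither convexity of the induced problem, nor width, nor random initialization removes the delay.

The cause is the memory stored in very small singular values. Injected noise erases that memory, in agreement with the polynomial guarantees for perturbed descent [10]. Three questions remain open: whether the lower bound holds for single-vector classifiers, whether it survives arbitrary small perturbations of the data, and how the exponent in Theorem 4.4 must grow with the dimension.

## References

1. H. Tan, K. Gai, S. Zhang. Deciphering two training clocks in grokking via deep linear network theory with conditional ReLU reduction. arXiv:2606.05863.
2. A. Power, Y. Burda, H. Edwards, I. Babuschkin, V. Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
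3. Z. Liu, E. Michaud, M. Tegmark. Omnigrok: grokking beyond algorithmic data. ICLR, 2023.
4. K. Lyu, J. Jin, Z. Li, S. Du, J. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. ICLR, 2024.
5. E. Boursier, S. Pesme, R.-A. Dragomir. A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. 2025.
6. T. Kim. Grokking on the weight-decay clock: a rate hierarchy from softly broken symmetries. arXiv:2607.23967.
7. T. Kim. Grokking on interpolation fibers: kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264.
8. S. Burer, R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. 95, 2003.
9. J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
10. C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
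11. S. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.
12. S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos, A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.
13. R. May, W. Leonard. Nonlinear aspects of competition between three species. SIAM J. Appl. Math. 29, 1975.
14. O. Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.
15. B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
16. E. Amid, M. Warmuth. Reparameterizing mirror descent as gradient descent. NeurIPS, 2020.
17. K. Kurdyka. On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48, 1998.
18. D. D'Acunto, K. Kurdyka. Bounding the length of gradient trajectories. Ann. Polon. Math., 2021.
19. G. Binyamini, N. Vorobjov. Effective cylindrical cell decompositions for restricted sub-Pfaffian sets. Int. Math. Res. Not., 2022.

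## Appendix A. Proof of Lemma 3.1

Write $a_b^\pm$ for the positive and negative parts of $a_b$, and put

$$
\Omega=\operatorname{tr}(X+Y)-\sum_b\big(a_b^+\log\det X_b+a_b^-\log\det Y_b\big).
$$

By (2.1) and the convexity of $\mathcal L$,

$$
\dot\Omega=2\langle g,A-A^\circ\rangle-2\lambda\operatorname{tr}(X+Y)+2\lambda\|A^\circ\|_*\le2\big(F(A^\circ)-\mathcal E(Z)\big).
$$

Apply $z-a\log z\ge a-a\log a$ to the eigenvalues of each block at time $t$. This gives

$$
\Omega_0-\Omega_t\le\tfrac12\|Z_0\|_F^2+\|A^\circ\|_*\log(\|A^\circ\|_{\rm op}/\chi).
$$

Integrate the bound on $\dot\Omega$ and use that $\mathcal E(Z_t)$ is nonincreasing. ∎

## Appendix B. Proof of Proposition 4.1

Implicit constants are absolute, and $k_0$ is taken large. Note that $\omega\le k^{-15}$ for $k\le N$.

Write $r_b=|r_b|u(\theta_b)$ and $h_b=1-|r_b|^2$. Along an admissible path,

$$
\theta_b'=\frac{f_b\cdot u(\theta_b+\pi/2)}{|r_b|},\qquad(\log h_b)'=-2f_b\cdot r_b. \tag{B.1}
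$$

Both expressions are linear in $f_b$, so live scores can be examined one at a time. The error in $f_b$ changes each expression by at most $2\omega$ when $|r_b|\ge1/2$.

Call $f_b=a\,u(\varphi)$ a *pull* of strength $a>0$ toward $\varphi$. It gives

$$
\theta_b'=-\frac{a\sin(\theta_b-\varphi)}{|r_b|},\qquad(\log h_b)'=-2a|r_b|\cos(\theta_b-\varphi).
$$

For $|\theta_b-\varphi|\le1$ we also have

$$
\max\{h_b/2,\ (\theta_b-\varphi)^2/3\}\le\delta(r_b,u(\varphi))\le h_b+(\theta_b-\varphi)^2/2. \tag{B.2}
$$

Define the region $\mathcal R_k$ by the following bounds.

| Block | Range of $\theta_b$ | Upper bound on $h_b$ |
|---|---|---|
| $k$ | $[\varphi_k-k^{-7},\ \varphi_k+k^{-7}]$ | $k^{-5}$ |
| $k+1$ | $[-k^{-7},\ \varphi_{k+1}+k^{-7}]$ | $k^{-7}$ |
| $k-1$ | $[-k^{-7},\ \varphi_{k-2}]$ | $20k^{-5}$ |
| all others | $[-k^{-7},\ k^{-7}]$ | $k^{-7}$ |

By (4.1) and (B.2),

$$
\psi+\omega<-k^{-4}+2k^{-5}<0\quad\text{on }\mathcal R_k. \tag{B.3}
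$$

Every block is also within $O(1/k_0)$ of the required arc. It therefore suffices to keep the path in $\bigcup_k\mathcal R_k$.

### B.1 Live Scores

We claim that on $\mathcal R_k$ only scores with index $k$ or $k-1$ can be live. Consider an index $j$.

Suppose first that $j\not\equiv k-1,k,k+1\pmod{16}$. Put $a_0=1-\cos\frac12$. Then $\delta(r_j,u_j)=a_0+O(1/k_0)$. At most three blocks are away from $o$, and each has $\delta(r_b,o)\le a_0+O(1/k_0)$. Hence $\psi_j^\pm\ge a_0/4-O(1/k_0)>0$, and these scores are not live.

For the remaining residues, the last sum in (4.1) omits blocks $k-1$, $k$ and $k+1$. Therefore

$$
\psi_j^\pm=-j^{-4}+\delta(r_j,u_j)+O(j^{-6}+k^{-7}). \tag{B.4}
$$

- If $j\ge k+1$, this is at least $-k^{-4}+3k^{-5}$.
- If $j<k-1$, then $j\le k-15$. Put $\Delta=1/j-1/k\ge j^{-2}$. Since $\theta_j\le\varphi_{k-2}$, we have $\varphi_j-\theta_j\ge\Delta/2$. Also $j^{-4}-k^{-4}\le4\Delta j^{-3}\le4\Delta^2/j$. Thus
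$$
\psi_j^\pm+k^{-4}\ge\Delta^2/12-O(\Delta^2/j)\ge3k^{-5}.
$$

Together with (B.3), this proves the claim.

If a score of index $k-1$ is live, (B.3) and (B.4) give $\delta(r_{k-1},u_{k-1})<7k^{-5}$. By (B.2),

$$
h_{k-1}<14k^{-5},\qquad|\theta_{k-1}-\varphi_{k-1}|<5k^{-5/2}. \tag{B.5}
$$

These conclusions have strict slack, so they hold on a neighborhood of $\mathcal R_k$.

### B.2 The Only Exit

We show that the path cannot leave $\mathcal R_k$ before $h_k$ reaches $k^{-5}$. It is enough to check that the velocity points inward near every other face.

*Blocks other than $k-1,k,k+1$.* Every live score pulls toward $0$ with strength at least $k^{-6}$. At an angular face, the inward speed is at least $k^{-13}/2-2\omega>0$. Moreover $h_b$ decreases.

*Block $k+1$.* Every live score pulls toward $0$ or $\varphi_{k+1}$ with strength at least $k^{-6}$. The same estimates apply, and $h_{k+1}$ decreases.

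*Block $k$.* Scores of index $k-1$ pull toward $\varphi_k$. Near an angular face, $|\psi_k^+-\psi_k^-|\ge k^{-13}>\omega$, so only the smaller of the two can be live. It contributes

$$
\frac{\sin|\theta_k-\varphi_k|-k^{-6}\cos(\theta_k-\varphi_k)}{|r_k|}\le-\tfrac12k^{-6}
$$

to the derivative of $|\theta_k-\varphi_k|$.

*Block $k-1$.* By (B.5), index $k-1$ is not live near any face belonging to this block. The pull toward $0$ from index $k$ points inward there.

*Stage $k_0$* begins at time zero. *Stage $k$* ends when $h_k$ first reaches $k^{-5}$, and stage $k+1$ then begins.

### B.3 Passing to the Next Region

Suppose stage $k$ starts in $\mathcal R_k$ and has finite length at least $k^7$. We show that it ends in $\mathcal R_{k+1}$.

First, $\theta_{k-1}$ drops to $1/4$ quickly. For $k=k_0$ it starts below $1/4$. For $k>k_0$, consider

$$
V=\theta_{k-1}-\tfrac1{100}\log h_{k-1}
$$

for as long as $\theta_{k-1}\ge1/4$. Initially $h_{k-1}=(k-1)^{-5}$, so $V\le\log k$. Also $V\ge0$ throughout.

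- A live score of index $k-1$ gives $\theta_{k-1}'\le6k^{-5/2}$ and $(\log h_{k-1})'\ge1.9$, by (B.1) and (B.5). It contributes at most $-0.01$ to $V'$.
- A score of index $k$ gives $\theta_{k-1}'\le-0.24k^{-6}$ and $(\log h_{k-1})'\ge-2k^{-6}$. It contributes at most $-0.22k^{-6}$.

Including the error, $V'\le-k^{-6}/5$. Hence $\theta_{k-1}$ reaches $1/4$ within time $5k^6\log k\le k^7/2$.

By (B.5), only index $k$ is live while $\theta_{k-1}\le1/3$, and its pull keeps $\theta_{k-1}\le1/4$. For the rest of the stage, each block $b\ne k$ is therefore pulled toward one target $\theta_b^\circ$. The target is $\varphi_{k+1}$ for block $k+1$ and $0$ for the others. Thus

$$
|\theta_b-\theta_b^\circ|'\le-\tfrac12k^{-6}|\theta_b-\theta_b^\circ|+2\omega,\qquad(\log h_b)'\le-k^{-6}.
$$

At least $k^7/2$ time remains. At the end, both $|\theta_b-\theta_b^\circ|$ and $h_b$ are at most $e^{-k/4}+4k^{-9}\le(k+1)^{-7}$. Block $k$ has $\theta_k\le\varphi_{k-1}$ and $h_k=k^{-5}\le20(k+1)^{-5}$. So the state lies in $\mathcal R_{k+1}$.

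### B.4 Growth of the Stage Lengths

Choose $\ell\ge1$, depending only on $k_0$, so that

$$
\ell_k:=\ell\,2^{\lfloor(k-k_0)/12\rfloor}\ge k^7\qquad\text{for all }k\ge k_0.
$$

We prove by induction that stage $k$ starts in $\mathcal R_k$ and lasts at least $\ell_k$. If some stage never ends, the proposition already follows.

Let $s_k$ be the start of stage $k$. During this stage $(\log h_k)'\le2.01$, so its length is at least

$$
\frac{\log(1/h_k(s_k))-5\log k}{2.01}. \tag{B.6}
$$

If $k<k_0+12$, then $h_k$ has decreased throughout the earlier stages, so $h_k(s_k)\le2\varepsilon_0$. For $\varepsilon_0$ small enough, the initial state lies in $\mathcal R_{k_0}$ and (B.6) is at least $\ell_k$.

If $k\ge k_0+12$, consider the ten stages $j=k-12,\dots,k-3$. In stage $j$, both indices $j-1$ and $j$ pull block $k$ toward $0$ with strength $1/4$. Hence $(\log h_k)'\le-0.49$. Each of these stages lasts at least $\ell_k/2$, and $h_k$ keeps decreasing in stages $k-2$ and $k-1$. It follows that

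$$
\log(1/h_k(s_k))\ge2.45\,\ell_k,
$$

and (B.6) is again at least $\ell_k$. Section B.3 completes the induction.

The path thus remains in the regions for time at least $\ell_N$, which exceeds $2^{N/13}$ for large $N$. ∎

## Appendix C. Lower-Bound and Generalization Proofs

### C.1 A Common Setting

Throughout, $N$ is large relative to $k_0$.

*Scaling.* We work with the gap matrices before division by $N^2$, with $\lambda=N^{-30}$, and with the Gaussian initialization divided by $N$. If $Z_t$ solves this system, then $NZ_{t/N^2}$ solves the system in the theorems, with the same gaps and energies. Put $T_1=N^{25}$ and $T=2^{N/13}$.

*Probes.* Let $\Theta$ be the symmetric block-diagonal matrix with

$$
\langle\Theta,A\rangle=\sum_b\big((1.87,-0.48)\cdot\xi_b-1.9\,x_b\big).
$$

It has operator norm at most $4$. For Theorem 5.1 we append $N^3$ diagonal entries $p_i(A)$. *Probe* $i$ has gap $p_i+N^{-100}\langle\Theta,A\rangle$. For Theorem 4.2 these entries and samples are absent.

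*Training sets.* We allow any training set with $n\le N^2$ that contains the threshold sample and every relay sample, and in which start samples make up at least one fifth. Relay and start samples are called *main*. Their matrices satisfy $I\preceq C\preceq6I$ on the first $32$ coordinates.

*Initialization.* Let $Z^c$ consist of the first $33$ columns of each of $W_1$ and $W_2^\top$. We assume:

- the singular values of $Z_0^c$ lie in $[1/(N\log N),\ (\log N)/N]$;
- all appended diagonal entries of $X_0$ and $Y_0$ lie in $[N^{-10},1]$.

Both hold with probability $1-o(1)$, uniformly in $m$. For the first, an $m\times66$ matrix with $\mathcal N(0,1/m)$ entries has full rank almost surely, and its Gram matrix tends to $I$ in probability as $m\to\infty$. Its singular values and their reciprocals are therefore tight. For the second, each entry has law $\chi_m^2/(2mN^2)$. Markov's inequality for its square and its reciprocal bounds the failure probability by $O(N^{-4})$, and a union bound applies.

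On this event $\mathcal E(Z_0)\le2$, so $\operatorname{tr}(X+Y)\le2/\lambda$ at all times.

### C.2 The Trajectory Runs the Relay

In this subsection, $x_b$, $\bar x$ and $r_b$ refer to $X$.

*Step 1: internal time.* Define

$$
\alpha=\frac1n\sum_{a\text{ main}}\frac1{1+e^{\Gamma_a}},\qquad\tau=2\int_0^t\alpha .
$$

We claim $\alpha\ge N^{-70}$. This holds initially. For a main sample, (2.1) gives

$$
\dot\Gamma_a=\langle M_a,\ g(X+Y)+(X+Y)g\rangle-2\lambda\Gamma_a .
$$

The threshold sample contributes nonpositively to the first term. The other samples contribute $O((\alpha+N^{-100})/\lambda)$. If $\alpha\le2N^{-70}$, every main gap is at least one, so $\dot\Gamma_a\le O(N^{-40})-2N^{-30}<0$. Then $\alpha$ increases, which proves the claim.

On the first $32$ coordinates we can now write $g=\alpha\bar C$. Here $\bar C$ is the average of the main matrices $C_a$ with weights proportional to $(1+e^{\Gamma_a})^{-1}$, plus a probe term of norm $O(N^{-30})$. In particular $I\preceq\bar C\preceq6I$. Write its blocks as $\gamma_bI+\Sigma(f_b)$, so that (2.2) applies.

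By (2.1), the trace of $Y$ on these coordinates is nonincreasing and stays below $1/6$. Also $\frac d{dt}\log\bar x\ge\dot\tau-2\lambda$. Since $\bar x\le2/\lambda$,

$$
\tau(t)\le2\lambda t+O(\log N). \tag{C.1}
$$

*Step 2: fitting.* Apply Lemma 3.1 with $\chi=N^{-10}$ and $A^\circ=N^{21}I_{33}\oplus NI$. All gaps of $A^\circ$ are at least $N-1$, and $\|A^\circ\|_*\le34N^{21}$. Hence

$$
\mathcal E(Z_t)\le N^{-3}\qquad(t\ge T_1).
$$

Each sample then has loss at most $1/N$ and gap at least $\frac12\log N$. This proves part (a) of both theorems. The threshold gap gives $\rho(A_t)\ge\frac12N^{20}\log N$. Any main gap gives $96\bar x\ge\rho(A_t)$. Thus

$$
\bar x\ge N^{20}\qquad(t\ge T_1). \tag{C.2}
$$

*Step 3: alignment.* We have $\|Z_t^c\|_F^2\le e^{12t}\|Z_0^c\|_F^2$. Until $t_0=\frac1{10}\log N$, all main gaps therefore lie in $[-1,1]$.

Let $\nu$ be the share of the start samples in $\alpha$, and put $z_b=v_b\cdot r_b$. Since $f_b=\nu v_b+O(1/N)$,

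$$
\frac{dz_b}{d\tau}=\nu(1-z_b^2)+O(1/N). \tag{C.3}
$$

Until $t_0$ we have $\nu\alpha\ge1/20$, so $\dot z_b\ge(1-z_b^2)/10-O(1/N)$. Initially $1-z_b^2\ge(\log N)^{-4}$. Hence $\operatorname{artanh}z_b$ starts above $-O(\log\log N)$ and grows at rate at least $1/20$ until $z_b=1-O(1/N)$ or time $t_0$ is reached.

It follows that $z_b(t_0)=1-o(1)$. By (C.3), $r$ remains within $o(1)$ of $v$ after $t_0$ for as long as $\tau=O(\log N)$.

*Step 4: concentration of the gradient.* Let $t\ge T_1$. Call a main sample *heavy* if its gap is within $N$ of the smallest main gap. All gaps are positive, so the other main samples have total share at most $2N^2e^{-N}$ in $\alpha$.

By (C.2) and the bound on $Y$, the unrounded form (4.2) of a heavy sample, evaluated at $X$, is within $O(N^{-19}\bar x)$ of the smallest such form. The start form is at least $48\bar x$, whereas the smallest form is at most $34\bar x$. So heavy samples are relay samples. The indices $(k,\pm)$ and $b$ vary independently, and therefore a heavy sample satisfies

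$$
x_b\le\min_cx_c+O(N^{-19}\bar x),\qquad
\tilde\psi_k^\pm(X)\le\min_{j,\pm}\tilde\psi_j^\pm(X)+O(N^{-18}\bar x). \tag{C.4}
$$

*Step 5: equal traces.* Put

$$
\Phi=\max_b\log x_b-\tfrac1{16}\sum_b\log x_b .
$$

We have $\Phi(0)=O(\log\log N)$ and $|d\Phi/d\tau|\le5$. By (C.1), $\Phi(T_1)=O(\log N)$.

After $T_1$, we have $\gamma_b+f_b\cdot r_b=2+\beta_b+O(1/N)$, where $\beta_b$ is the share of heavy samples with last index $b$. If $\Phi\ge N^{-18}$, then $\max_b x_b-\min_b x_b\ge N^{-18}\bar x/2$. By (C.4), every block of maximal trace then has $\beta_b=0$. Hence $d\Phi/d\tau\le-1/20$ at almost every such time.

Let $T_2$ be the first time at or after $T_1$ with $\Phi\le N^{-18}$. Then $\tau=O(\log N)$ until $T_2$, and $\Phi\le N^{-18}$ afterwards. By Step 3, $r$ is within $\varepsilon_0$ of $v$ on $[T_1,T_2]$.

*Step 6: admissibility.* After $T_2$ we have $x_b/\bar x=1+O(N^{-18})$, so

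$$
\tilde\psi_k^\pm(X)/\bar x=\psi_k^\pm(r)+O(N^{-18}).
$$

By (C.4), every heavy sample has a live score. Moreover, $Nf$ is within $O(N^{-19})$ of a convex combination of the gradients of these scores. Thus $r$ is admissible in the time $s=(\tau-\tau(T_2))/N$. By (C.1), $s\le2^{N/13}$ for $t\le T$.

The conclusions of Proposition 4.1 therefore hold throughout $[T_1,T]$. The arc condition, (C.2) and the bound on $Y$ give

$$
\langle\Theta,A_t\rangle\le-0.4\,\bar x+1\le-1\qquad(T_1\le t\le T). \tag{C.5}
$$

Define $\mu(A)=\min_{a\text{ main}}\langle C_a,A\rangle$. For any traces, $\tilde\psi_k^\pm(X)=\bar x\,\psi_k^\pm(r)+O(\bar x-\min_bx_b)$. After division by $N$, this error is at most $\bar x-\min_bx_b$. Since $\psi(r)\le0$, formula (4.2) gives

$$
\mu(A_t)\le\mu(X_t)\le\big(33+O(N^{-20})\big)\bar x\qquad(T_1\le t\le T). \tag{C.6}
$$

### C.3 The Minimizers and the Proof of Theorem 4.2

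Put $w=\frac{11}4o-u(\frac12)=(1.8724\ldots,-0.4794\ldots)$, so that $|w|>1.932$. Up to $O(1/k_0)$ in their coefficients, the scores are

$$
-\tfrac74-u(\tfrac12)\cdot r_k+\tfrac14\sum_{i=3}^{13}o\cdot r_{k+i}. \tag{C.7}
$$

If every $r_b$ equals $w/|w|$, all scores therefore exceed $0.181$.

For any matrix $A$, define

$$
S=\tfrac1{16}\sum_b\max\{|x_b|,|\xi_b|\},\qquad B=|\rho|+\sum_i|p_i|,\qquad
\hat x=\frac{\mu(A)+N}{33+0.18/N}.
$$

Duality with the operator norm gives $\|A\|_*\ge B+16S$.

Suppose $A$ has nonnegative training gaps and $\|A\|_*\le2/\lambda$. Form a block-diagonal matrix by keeping $\rho$ and the $p_i$, and replacing every $2\times2$ block by $\frac{\hat x}2(I+\Sigma(w/|w|))$. Its nuclear norm is $B+16\hat x$.

Each new main gap exceeds the smallest old main gap by at least $N$. As $2N^2e^{-N}<1$, the total main loss does not increase. The threshold gap is unchanged, and probe gaps change by $O(N^{-70})$. Consequently

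$$
F(A)-\mathcal E_\star\ge\lambda\big(\|A\|_*-B-16\hat x-1\big)\ge\lambda(16S-16\hat x-1). \tag{C.8}
$$

*Energy gap.* For $A=A_t$ with $t\in[T_1,T]$, we have $S\ge\bar x(X_t)-1$. Equations (C.2), (C.6) and (C.8) give

$$
F(A_t)-\mathcal E_\star\ge0.08\,\lambda\,\bar x(X_t)/N>N^{-12}.
$$

*Location of the minimizers.* Now let $A=A_\star$. Since $\mathcal E_\star\le N^{-3}$, all training gaps are at least one, and $\mu\ge\rho\ge N^{20}$. By (4.2),

$$
\mu\le33S+N^{-1}\min_{k,\pm}\tilde\psi_k^\pm+O(N^{-20}S)\le34S.
$$

On the other hand, (C.8) gives $S\le\hat x+1$. Comparing the two bounds yields $\min_{k,\pm}\tilde\psi_k^\pm\ge(0.18-o(1))S$. Averaging the linear versions of (C.7) over sixteen consecutive $k$ gives

$$
\tfrac1{16}\sum_bw\cdot\xi_b-\tfrac74\bar x\ge\big(0.18-O(1/k_0)\big)S .
$$

Since $\bar x\le S$ and $|w-(1.87,-0.48)|<0.003$,

$$
\langle\Theta,A_\star\rangle\ge16\cdot0.02\,S>0. \tag{C.9}
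$$

Without probes, (C.8) also gives $\|A_\star\|_*\le\rho+16\hat x+1\le51S$. By (C.5) and (C.9),

$$
\|cA_t-A_\star\|_*\ge\tfrac14\langle\Theta,A_\star-cA_t\rangle\ge0.08\,S\ge10^{-3}\|A_\star\|_* .
$$

This proves (b). The bound on $T_{\rm rep}$ follows because $\mathcal E\ge F$ and $\mathcal E(Z_t)$ is nonincreasing. ∎

### C.4 Proof of Theorem 5.1

Choose a gap matrix $M$ as follows:

- with probability $1/2$, a uniform probe;
- with probability $1/4$, the start sample;
- with probability $1/8$, the threshold sample;
- with probability $1/8$, a uniform relay sample.

Choose an independent uniform label $y$, and output $(yM/N^2,y)$. Each relay sample has probability at least $1/(256N)$. By a union bound and Hoeffding's inequality, $N^2$ independent draws meet the conditions of Section C.1 with probability $1-o(1)$. Part (a) was proved in Step 2.

If probe $i$ is not in the training set, the corresponding entry of $g$ is always zero. In the scaling of Section C.1, its gap is

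$$
e^{-2\lambda t}p_i(A_0)+N^{-100}\langle\Theta,A_t\rangle,\qquad|p_i(A_0)|\le1.
$$

For $N^{31}\le t\le T$ this is at most $e^{-2N}-N^{-100}<0$, by (C.5). Unseen probes have total probability at least $\frac12(1-\frac1N)$. This proves (b).

The data are rational and $Z_0$ has full column rank almost surely. By Theorem 4.4, $A_t$ converges to a minimizer of $F$. By (C.9), the gap of every unseen probe has a positive limit. Every other gap matrix in the finite support occurs in the training set. This proves (c). ∎

### C.5 Proof of Proposition 4.3

There are no probes here, so the lower bound on $\alpha$ in Step 1 is not needed. In the scaling of Section C.1, the step size is $\kappa\le N^{-40}$.

On the ball $\|Z\|_F^2\le10/\lambda$, the gradient of $\mathcal E$ is $O(\lambda^{-1/2})$ and its Hessian is $O(1/\lambda)$. By the descent lemma and induction, the energy is nonincreasing and $\|Z\|_F^2\le4/\lambda$.

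One step multiplies $P_\pm$ by $I+\kappa(\pm g-\lambda I)$. The bounds on $Y$ and $Z^c$ used above therefore persist. The change in $\Omega$ is $\kappa$ times its continuous-time derivative, up to $O(\kappa^2/\lambda+\kappa^2\|A^\circ\|_*)$. This adds only $O(N^{-10})$ to the energy bound in Step 2.

Interpolate $P_+$ between iterates using the symmetric block-diagonal generator $\kappa^{-1}\log(I+\kappa(g-\lambda I))$. On the first $32$ coordinates it equals

$$
\alpha\big(\bar C+O(\kappa)\big)-\lambda'I,\qquad\lambda'=-\kappa^{-1}\log(1-\kappa\lambda)\le2\lambda,
$$

where $\alpha$ and $\bar C$ are evaluated at the preceding iterate. Within one step, each block $X_b$ changes by $O(\kappa x_b)$. Both errors are smaller than the rounding errors already allowed in Section C.2. Sections C.2 and C.3 thus apply, with $\lambda'$ in (C.1) and $T_1$ rounded up to an iterate. ∎

## Appendix D. Proof of Theorem 4.4

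In this appendix, implicit constants depend only on $d$. The flow is

$$
\dot Z=-ZG,\qquad G=\begin{pmatrix}\lambda I&\nabla\mathcal L(A)^\top\\ \nabla\mathcal L(A)&\lambda I\end{pmatrix}.
$$

The column space of $Z$ is constant, so we may assume $m=d$. Since the energy is nonincreasing, the trajectory and all minimizers lie in a closed Frobenius ball $\mathcal B$ of radius $R=Q^{O(1)}$.

### D.1 The Trajectory Has Polynomial Length

A *Pfaffian chain* is a finite list of analytic functions such that each partial derivative of a member is a polynomial in the variables, that member and the earlier members. We use the following bound for quantified formulas from [19].

**Fact D.1 (Binyamini–Vorobjov).** Fix $J$. Consider a first-order formula with at most $J$ variables, all ranging over compact intervals, and at most $J$ atomic equations or inequalities. Suppose each atom is a polynomial of degree at most $\Delta\ge2$ in the variables and in a Pfaffian chain of length and degree at most $J$, defined near the box. Then the set defined by the formula has at most $\Delta^{C(J)}$ connected components, independently of the real coefficients.

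Such sets are definable in an o-minimal structure. In particular, functions of one variable defined in this way are piecewise $C^1$.

**Lemma D.2.** The trajectory has length at most $Q^{O(1)}$.

*Proof.* For $c\in\mathcal E(\mathcal B)$, let $\zeta(c)$ be the lexicographically first minimizer of $\|\nabla\mathcal E\|_F$ on the compact set $\{Z\in\mathcal B:\mathcal E(Z)=c\}$.

Let $q\le Q$ be the common denominator of the data. The functions $e^{\pm A_{ij}/q}$ and $\exp(nc-n\lambda\|Z\|_F^2/2)$ form a Pfaffian chain in $(Z,c)$ of length and degree $O(1)$. The equation $\mathcal E(Z)=c$ is equivalent to

$$
\prod_a\Big(1+\sum_ie^{-\langle M_{a,i},A\rangle}\Big)=\exp\big(nc-n\lambda\|Z\|_F^2/2\big).
$$

This is polynomial of degree $O(Q^3)$ in the chain. Likewise, $\|\nabla\mathcal E\|_F^2$ is a ratio of polynomials of degree $O(Q^3)$ in $Z$ and the chain, with positive denominator.

The statement $Z=\zeta(c)$ is therefore a formula of the kind in Fact D.1, with $J=O(1)$ and $\Delta=O(Q^3)$. It quantifies over a competitor $Z'$, which has its own copy of the chain. Hence $\zeta$ is piecewise $C^1$, and each set $\{c:\zeta_{ij}(c)=z\}$ has at most $Q^{O(1)}$ components. For almost every $z$ these components are points. The one-dimensional area formula gives

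$$
\int\|\zeta'(c)\|_F\,dc\le\sum_{i,j}\int|\zeta_{ij}'(c)|\,dc\le2Rd^2Q^{O(1)}.
$$

Differentiating $\mathcal E(\zeta(c))=c$ gives $1\le\|\nabla\mathcal E(\zeta(c))\|_F\,\|\zeta'(c)\|_F$. A nonconstant trajectory can be parametrized by its energy $c$. Its speed is then

$$
\frac1{\|\nabla\mathcal E(Z)\|_F}\le\frac1{\|\nabla\mathcal E(\zeta(c))\|_F}\le\|\zeta'(c)\|_F
$$

for almost every $c$. Integration proves the lemma. ∎

### D.2 Expansion near a Suboptimal Point

**Lemma D.3.** Let $G_0$ be a symmetric $d\times d$ matrix with an eigenvalue at most $-\beta<0$. If $\|G(s)-G_0\|_{\rm op}\le\beta/(2d)$ on $[t,t']$, then the propagator of $\dot z=-G(s)z$ from $t$ to $t'$ has norm at least $e^{\beta(t'-t)/(2d)}$.

*Proof.* At most $d-1$ eigenvalues of $-G_0$ lie in $(0,\beta)$. Divide this interval into $d$ equal open intervals, and let $a$ be the midpoint of one that contains no eigenvalue. Then $a\ge\beta/(2d)$, and $a$ is at distance at least $\beta/(2d)$ from the spectrum of $-G_0$.

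Put $U=\operatorname{sign}(-G_0-aI)$. Then

$$
\frac d{ds}z^\top Uz\ge2a\,z^\top Uz+2\Big(\frac\beta{2d}-\|G-G_0\|_{\rm op}\Big)|z|^2\ge2a\,z^\top Uz .
$$

Start from a unit top eigenvector of $-G_0$, for which $z^\top Uz=1$. The claim follows from $|z|^2\ge z^\top Uz$. ∎### D.3 Counting the Waits

The energy is a convex function of $Z^\top Z$ with gradient $G/2$. For a minimizer $Z_\star$ and any $Z\in\mathcal B$,

$$
\mathcal E(Z)-\mathcal E_\star\le\tfrac12\langle G,Z^\top Z-Z_\star^\top Z_\star\rangle
\le\tfrac R2\|\nabla\mathcal E\|_F+\tfrac{R^2}2\max\{0,-\lambda_{\min}(G)\}.
$$

We can thus choose $\Lambda=Q^{O(1)}$ with two properties:

- $\Lambda$ bounds $R$, $\mathcal E(Z_0)$, and both $\|G\|_{\rm op}$ and the Lipschitz constant of $G$ on $\mathcal B$;
- at every time before $T_{\rm rep}(1/Q)$, either $\|\nabla\mathcal E\|_F>1/\Lambda$ or $\lambda_{\min}(G)\le-1/\Lambda$.

By energy dissipation, the first alternative holds for total time at most $\Lambda^3$.

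Let $t$ be a time at which the second holds. Suppose $Z$ stays within $1/(2d\Lambda^2)$ of $Z_t$ until time $t'$. The rows of $Z$ solve $\dot z=-Gz$, and $\sigma_{\min}(Z_t)\ge Q^{-1}e^{-\Lambda t}$. Lemma D.3 gives

$$
\Lambda\ge\|Z_{t'}\|_{\rm op}\ge Q^{-1}e^{-\Lambda t}e^{(t'-t)/(2d\Lambda)} .
$$

Therefore $t'\le t+2d\Lambda\big(\Lambda t+\log(Q\Lambda)\big)$.

Consequently there is $\Lambda_1=Q^{O(1)}$ such that the trajectory has length at least $1/\Lambda_1$ on every interval $[s,\Lambda_1s]$ with $s\ge1$ and $\Lambda_1s<T_{\rm rep}(1/Q)$. Apply this with $s=1,\Lambda_1,\Lambda_1^2,\dots$. By Lemma D.2, at most $Q^{O(1)}$ of these intervals end before $T_{\rm rep}(1/Q)$. Hence

$$
T_{\rm rep}(1/Q)\le\Lambda_1^{Q^{O(1)}}\le\exp(Q^{C_d}).
$$

Finite length implies that $Z_t$ converges. The instance also has size at most $Q'$ for every $Q'\ge Q$, so the limiting energy is $\mathcal E_\star$. ∎
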